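# Non-uniqueness of Propagation-based Phase-contrast Interior Tomography under Arbitrarily Weak Absorption

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the transport-of-intensity model, propagation-based x-ray imaging measures a second derivative of the projected refractive index, weighted by the transmitted intensity. If absorption is neglected, truncated data of this kind are known to determine an image that is piecewise polynomial in a region of interest (ROI). We show that this theorem does not extend to all weak absorbers. We work in 2D parallel-beam geometry, with no boundary data at the detector edges. For every $n$ we construct an arbitrarily weak absorber, constant in the ROI and known everywhere, for which the data determine a piecewise polynomial ROI image of degree at most $n$ exactly up to an additive polynomial of degree at most $n$. Uniqueness also fails in the single-material model, for objects that are constant in the ROI. Both examples come from a Nash-type iteration carried out in a thin ring outside the ROI. We also give two classes of absorbers for which piecewise constant images remain uniquely determined.

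## 1. Introduction

Soft tissue refracts x-rays much more strongly than it absorbs them. The simplest way to exploit this is to let the beam propagate a short distance behind the specimen. The change of intensity is governed by the transport-of-intensity equation (TIE) [1], which involves both the refractive index decrement $\delta$ and the attenuation coefficient $\mu$. For a specimen made of one material the two are proportional, and one image per view suffices when the projections are complete [2]. At high resolution, however, the specimen is often wider than the detector, and only rays through an ROI are recorded.

Line integrals through an interior disk do not determine a general image [3]. Hägg [4] recently characterized the convex geometries in which this non-uniqueness occurs. Uniqueness is restored by a known subregion [5] or by a piecewise polynomial model in the ROI [6], with a stability estimate in the polynomial case [7]. Ilmavirta and Mönkkönen [8] showed that any constant-coefficient differential equation on an open part of the ROI is enough.

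Cong and Wang [9] proved uniqueness for piecewise polynomial images from the first derivative of the truncated projections, and proposed reconstruction by total variation (TV) minimization. They left open the corresponding problem for TIE data of weakly absorbing objects. If the transmitted intensity is treated as constant, these data are second derivatives of the projections. Yang, Cong, Jiang and Wang [10] then proved uniqueness from higher derivatives, under either the known-subregion or the piecewise polynomial prior. Other work on truncated propagation-based data recovers the Laplacian of $\delta$ in suitable regions [11], or $\delta$ approximately [12]. To our knowledge, exact interior uniqueness has not been decided when the absorption is kept in the equation.

In this paper we show that no smallness condition on the absorption can guarantee it. Take any absorber with smooth truncated projections. After an arbitrarily small smooth change in a ring outside the ROI, the TIE data determine the jumps of a piecewise polynomial image of given degree and nothing more in the ROI (Theorem 1). Jumps are already accessible to lambda tomography [13], so this is the largest possible loss. Uniqueness also fails in the single-material model (Theorem 2). It survives for a rotationally symmetric absorber that is constant in the ROI, and, for piecewise constant images, when a disk phantom has an absorbing disk inside the ROI (Theorem 3).

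We cancel errors by the mean square of a fast oscillation. This idea is due to Nash [14], and our scheme is modelled on its use in fluid dynamics [15] and on Moser's rapidly convergent iteration [16]. The oscillations are placed outside the ROI using the microlocal geometry of the Radon transform [17]. An earlier example in a similar spirit is Boman's smooth positive weight for which a weighted Radon transform is not injective [18]. Our weight is far more constrained: it must be the transmitted intensity of an object prescribed throughout the ROI.

## 2. Propagation-based Interior Tomography Theory

Let $\Omega_r=\{x\in\mathbb R^2:|x|<r\}$. The ROI is $\Omega_a$, and $0<a<A$. An *image* is a bounded real function of bounded variation with compact support in $\Omega_A$. It is *piecewise polynomial of degree at most $n$* if $\Omega_a$ is covered, up to a null set, by finitely many open sets on each of which it is a polynomial of degree at most $n$. This imposes nothing outside the ROI. With $\theta=(\cos\alpha,\sin\alpha)$ and $\theta^\perp=(-\sin\alpha,\cos\alpha)$, put

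$$Rf(s,\alpha)=\int_{\mathbb R} f(s\theta+t\theta^\perp)\,dt,\qquad\text{so that}\quad R(\nabla f)=\theta\,\partial_sRf. \tag{1}$$

The transmitted intensity is $e^{-R\mu}$. By the TIE, its derivative in the direction of propagation is

$$T_\mu\delta=\partial_s\left(e^{-R\mu}\,\partial_sR\delta\right),\qquad |s|<a,\quad \alpha\in\mathbb R/2\pi\mathbb Z. \tag{2}$$

We regard $\mu$ as known everywhere and $T_\mu\delta$ as the data. For all absorbers below, $R\mu$ is continuous for $|s|<a$. Since $\partial_sR\delta(\cdot,\alpha)$ is a finite measure, Eq. (2) defines a distribution in $s$ for every $\alpha$.

We will use the following known result.

**Theorem A** ([8, Theorem 1.4]). Let $f$ be a compactly supported distribution, $V$ a nonempty open set, and $P$ a nonzero constant-coefficient differential operator. If $Pf=0$ in $V$ and $Rf=0$ on the set of lines meeting $V$, then $f=0$.

Since $T_0\delta=R(\Delta\delta)$, Theorem A gives uniqueness for piecewise polynomial images when $\mu=0$. Our first lemma limits what can be lost when $\mu\ne0$.

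**Lemma 1**: If $u$ is an image and $T_\mu u=0$, then

$$\partial_sRu(s,\alpha)=c(\alpha)e^{R\mu(s,\alpha)},\qquad |s|<a, \tag{3}$$

with $c$ continuous. If $R\mu$ is smooth for $|s|<a$, then $u$ is smooth in $\Omega_a$. If $\partial_se^{R\mu}(\cdot,\alpha)$ is bounded in $L^{3/2}(-a,a)$ uniformly in $\alpha$, then $u\in W^{1,3/2}_{\rm loc}(\Omega_a)$.

**Proof**: Integrating Eq. (2) gives Eq. (3). Pairing with a nonzero test function $\varphi(s)\ge0$ gives $c(\alpha)\int e^{R\mu}\varphi\,ds=-\int u(x)\varphi'(x\cdot\theta)\,dx$, so $c$ is continuous. The formula of lambda tomography [13] now reads

$$(-\Delta)^{1/2}u(x)=-\frac1{4\pi}\int_0^{2\pi}c(\alpha)\,(\partial_se^{R\mu})(x\cdot\theta,\alpha)\,d\alpha\qquad\text{in }\Omega_a.$$

The right side is smooth in the first case. In the second it lies in $L^{3/2}(\Omega_a)$ by Minkowski's inequality. Both claims follow by elliptic regularity. ∎

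We turn to the construction. Fix any ring $K=\{a_1\le|x|\le a_2\}$ with $a<a_1<a_2<A$, and let $M=[-a,a]\times\mathbb R/2\pi\mathbb Z$. A function of $(s,\alpha)$ is *even* if it is invariant under $(s,\alpha)\mapsto(-s,\alpha+\pi)$. We use the spaces

$$X=\{\text{real even smooth functions on }M\},\qquad Y=\{\text{real smooth functions on }\mathbb R^2\text{ supported in }K\}.$$

Both carry the $C^\infty$ topology, and $\|\cdot\|_k$ denotes the $C^k$ norm. For a fixed integer $m\ge1$, define

$$D:Y\to X,\qquad Df=R(\Delta^mf)|_M=\partial_s^{2m}Rf|_M. \tag{4}$$

Then $\|Df\|_k\le C_k\|f\|_{k+2m}$. Constants may depend on $a$, $K$ and $m$ throughout.

**Lemma 2**: $DY$ is dense in $X$.

**Proof**: In polar coordinates $(r,\omega)$, take $f=\varphi(r)\cos(j\omega+\beta)$ with $j\ge0$ an integer and $\varphi\in C_c^\infty(a_1,a_2)$. On $M$,

$$Rf=2\cos(j\alpha+\beta)\int\varphi(r)W_j(s/r)\,dr,\qquad W_j(y)=\frac{\cos(j\arccos y)}{\sqrt{1-y^2}}=\sum_{k\equiv j\ (2)}W_{jk}y^k.$$

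Every coefficient $W_{jk}$ in this sum is nonzero. For $j=0$ this follows from the binomial series. For $j\ge1$ we have $W_j=-z'/j$, where $z=\sin(j\arccos y)$ has parity opposite to $j$. Chebyshev's equation gives $(k+1)(k+2)z_{k+2}=(k^2-j^2)z_k$ for its Taylor coefficients, so none of that parity vanishes.

Let a continuous linear functional $\ell$ on $X$ annihilate $RY$. The series $\sum_kW_{jk}r^{-k}\ell[s^k\cos(j\alpha+\beta)]$ converges for $r>a$ and vanishes on $(a_1,a_2)$. Hence $\ell$ annihilates all $s^k\cos(j\alpha+\beta)$ with $k\equiv j \pmod 2$. These span a dense subspace of $X$, so $RY$ is dense by the Hahn–Banach theorem. Finally, $\partial_s^{2m}$ is continuous on $X$ and maps that subspace onto itself. ∎

Lemma 2 gives no control on the size of the approximating function. For certain oscillating data the control is very good. Fix $a'\in(a,a_1)$. Let $\chi(\alpha)$ be real, smooth and $\pi$-periodic, and put $Z=[-a',a']\times\operatorname{supp}\chi$. A real even function $\Phi$, smooth near $Z$, is *admissible for* $\chi$ if, everywhere on $Z$, we have $\Phi_s\ne0$ and the point

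$$x_\Phi(s,\alpha)=s\theta-(\Phi_\alpha/\Phi_s)\,\theta^\perp \tag{5}$$

lies in the interior of $K$.

**Lemma 3**: Let $\Phi$ be admissible for $\chi$. For each $b\in X$ and $\lambda\ge1$ there is $f\in Y$ such that, for all $k\ge0$ and $N\ge2$,

$$\|f\|_k\le C_k\lambda^k\|b\|_0,\qquad \|Df-\chi b\cos\lambda\Phi\|_0\le C_N\lambda^{2-N}\|b\|_N. \tag{6}$$

The constants do not depend on $b$ or $\lambda$.

**Proof**: Seeley's extension operator [19] is bounded in every $C^k$ norm. Using it, with a cutoff and symmetrization, extend $b$ to an even function $\tilde b$ supported in $|s|<a'$ with $\|\tilde b\|_k\le C_k\|b\|_k$. Put $g=\chi\tilde b\cos\lambda\Phi$, and let $\hat g(\sigma,\alpha)$ be its Fourier transform in $s$. Choose a real $\eta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\eta(-\sigma)=\eta(\sigma)$ and $\eta=1$ near $\pm\Phi_s(Z)$. Since $g$ is real and even, the formula

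$$\hat v(\sigma\theta)=(-\sigma^2)^{-m}\eta(\sigma/\lambda)\,\hat g(\sigma,\alpha)$$

defines a real Schwartz function $v$ on $\mathbb R^2$. By the Fourier slice theorem, the Fourier transform of $R(\Delta^mv)$ in $s$ is $\eta(\sigma/\lambda)\hat g$.

Where $\eta(\sigma/\lambda)\ne1$, we have $|\sigma\pm\lambda\Phi_s|\ge c(\lambda+|\sigma|)$ on $Z$. There, $N$ integrations by parts in $s$ give $|\hat g|\le C_N(\lambda+|\sigma|)^{-N}\|b\|_N$. Hence

$$|R(\Delta^mv)-g|\le C_N\lambda^{1-N}\|b\|_N. \tag{7}$$

Fourier inversion in polar coordinates, with $\sigma$ rescaled by $\lambda$, gives

$$v(x)=\lambda^{2-2m}\sum_\pm\iiint\eta_1(\sigma)\chi(\alpha)\tilde b(s,\alpha)\,e^{i\lambda\Psi_\pm}\,ds\,d\alpha\,d\sigma,\qquad \Psi_\pm=\sigma(x\cdot\theta-s)\pm\Phi,$$

where $\eta_1=(16\pi^2)^{-1}|\sigma|(-\sigma^2)^{-m}\eta$. The amplitude has compact support, so $\|v\|_k\le C_k\lambda^k\|b\|_0$.

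At a critical point of $\Psi_\pm$ in $(s,\alpha,\sigma)$ we have

$$x\cdot\theta=s,\qquad \sigma=\pm\Phi_s,\qquad \sigma\,x\cdot\theta^\perp=\mp\Phi_\alpha,$$

and therefore $x=x_\Phi(s,\alpha)$. Choose $\zeta\in Y$ equal to 1 near the compact set $x_\Phi(Z)$. For $x\in\operatorname{supp}(1-\zeta)$, the gradient of $\Psi_\pm$ has length at least $c(1+|x|)$ on $Z\times\operatorname{supp}\eta$. This follows by compactness for bounded $x$, and from the $\sigma$ and $\alpha$ derivatives for large $x$. All derivatives of $\Psi_\pm$ in $(s,\alpha,\sigma)$ are $O(1+|x|)$. Integrating by parts $N$ times, we obtain for these $x$

$$|\nabla^kv(x)|\le C_N\lambda^{2-N}(1+|x|)^{-N}\|b\|_N,\qquad 0\le k\le2m.$$

Thus $|R\Delta^m((1-\zeta)v)|\le C_N\lambda^{2-N}\|b\|_N$. Together with Eq. (7), this proves Eq. (6) for $f=\zeta v$. ∎

We need two phases whose sum and difference are also admissible. Choose smooth $\pi$-periodic $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, supported in $\{|\cos\alpha|>1/2\}$ and $\{|\sin\alpha|>1/2\}$ respectively. Each of these sets consists of two arcs, exchanged by $\alpha\mapsto\alpha+\pi$. Fix $r_0\in(a_1,a_2)$. Over one arc of the $j$-th set define $\phi_j=\alpha+\arccos(s/r_0)$, and extend $\phi_j$ over the other arc by evenness. Then

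$$\partial_\alpha\phi_j=1,\qquad \partial_s\phi_j=\pm(r_0^2-s^2)^{-1/2},\qquad |x_{\phi_j}|=r_0.$$

Put $\Phi_1=\phi_1$ and $\Phi_2=L\phi_2$. The point (5) does not change when a phase is multiplied by a nonzero constant. So $\Phi_j$ and $2\Phi_j$ are admissible for $\chi_j$ and $\chi_j^2$. We fix $L$ so large that $\Phi_2\pm\Phi_1=L(\phi_2\pm\phi_1/L)$ are admissible for $\chi_1\chi_2$.

Call a family $\mathcal F$ of real smooth functions $F(s,\alpha,w)$ on $M\times[-1,1]$ *regular* if its members are even in $(s,\alpha)$, it is bounded in every $C^k$, and $F_{ww}\ge c_0$ with a common $c_0>0$. Suppressing $(s,\alpha)$, we will solve

$$F(Df)=Dq,\qquad f,q\in Y. \tag{8}$$

We use the standard composition estimate (cf. [16]). If $\Theta$ is smooth on $M\times[-1,1]^d$ and $y:M\to[-1,1]^d$ is smooth, then

$$\|\Theta(\cdot,y)\|_N\le C_N\|\Theta\|_N(1+\|y\|_N). \tag{9}$$

It follows from the chain rule and the interpolation inequality $\|y\|_j\le C\|y\|_0^{1-j/N}\|y\|_N^{j/N}$.

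**Lemma 4**: For a regular family $\mathcal F$ there are constants $C_k$ and $\varepsilon_*\in(0,1)$ with the following property. Suppose $F\in\mathcal F$, $f,q\in Y$, $\lambda\ge1$, $0<\varepsilon\le\varepsilon_*$, and

$$\|Df\|_0\le\tfrac12,\qquad \|F(Df)-Dq\|_0\le\varepsilon.$$

Then there are $f',q'\in Y$ with

$$\|f'-f\|_k+\|q'-q\|_k\le C_k\varepsilon^{1/2}\lambda^k\qquad(k\ge0). \tag{10}$$

If $\|Df'\|_0\le1$, they also satisfy, for all $N\ge2$,

$$\|F(Df')-Dq'\|_0\le C_0\varepsilon^{3/2}+C_N\varepsilon^{-1/2}\lambda^{2-N}\left(1+\|f\|_{N+2m}+\|q\|_{N+2m}\right). \tag{11}$$

**Proof**: By Lemma 2, fix $q_*\in Y$ with $H=Dq_*\ge2$ on $M$. Write $w=Df$, $E=F(w)-Dq$, $F_1=F_w(w)$ and $F_2=F_{ww}(w)$. Define

$$B=\varepsilon H-E\ge\varepsilon,\qquad b=2(B/F_2)^{1/2},\qquad g=b\,(\chi_1\cos\lambda\Phi_1+\chi_2\cos\lambda\Phi_2).$$

Expanding the square gives $F_1g+\frac12F_2g^2=B+G$, where

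$$G=F_1g+B\left[\chi_1^2\cos2\lambda\Phi_1+\chi_2^2\cos2\lambda\Phi_2+2\chi_1\chi_2\sum_\pm\cos\lambda(\Phi_2\pm\Phi_1)\right]. \tag{12}$$

Every term of $g$ and $G$ has the form treated in Lemma 3, with amplitude $b$, $F_1b$ or $B$.

Each amplitude equals $\varepsilon^{1/2}$ or $\varepsilon$ times a function $\Theta(\cdot,w,E/\varepsilon)$. Since $H\ge2$ and $F_{ww}\ge c_0$, these $\Theta$ are bounded in every $C^k(M\times[-1,1]^2)$, uniformly over $\mathcal F$. So the amplitudes have sup norm at most $C\varepsilon^{1/2}$. By Eq. (9), applied to $F$ and then to $\Theta$, their $C^N$ norms are at most

$$C_N\varepsilon^{1/2}\left(1+\|w\|_N+\varepsilon^{-1}\|E\|_N\right)\le C_N'\varepsilon^{-1/2}\left(1+\|f\|_{N+2m}+\|q\|_{N+2m}\right).$$

Choose $\varepsilon_*$ so that $\|g\|_0\le1/2$.

Applying Lemma 3 term by term gives $\tilde f,\tilde q\in Y$ with $C^k$ norms $O(\varepsilon^{1/2}\lambda^k)$, such that $\|D\tilde f-g\|_0$ and $\|D\tilde q-G\|_0$ obey a bound of the form of the last term in Eq. (11). Set

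$$f'=f+\tilde f,\qquad q'=q+\varepsilon q_*+\tilde q.$$

Then Eq. (10) holds, and

$$F(Df')-Dq'=\left[F(w+D\tilde f)-F(w+g)\right]+\left[F(w+g)-F(w)-F_1g-\tfrac12F_2g^2\right]+\left[G-D\tilde q\right].$$

The first bracket is bounded by $C\|D\tilde f-g\|_0$. The second is bounded by $C\varepsilon^{3/2}$, by Taylor's theorem. This proves Eq. (11). ∎

**Lemma 5**: Given a regular family $\mathcal F$, an integer $k_0\ge0$ and $\gamma>0$, there is $\varepsilon_0>0$ with the following property. For every $F\in\mathcal F$ with $\|F(0)\|_0\le\varepsilon_0$, Eq. (8) has a solution $f,q\in Y$ with $\|f\|_{k_0}+\|q\|_{k_0}\le\gamma$.

**Proof**: Increasing $k_0$ and decreasing $\gamma$, we may assume that $\|f\|_{k_0}\le\gamma$ implies $\|Df\|_0\le1/2$. With the constants of Lemma 4, define $\rho\ge0$ by

$$\rho(\lambda)^2=\inf_{N\ge2}\;C_N(1+C_{N+2m})\,\lambda^{2+(8m-N)/5}.$$

This function decays faster than every power of $\lambda$. Put $\nu=2k_0+2$ and

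$$\lambda_{i+1}=\lambda_i^{5/4},\qquad \varepsilon_0=\lambda_0^{-\nu},\qquad \varepsilon_{i+1}=\max\{\varepsilon_i^{4/3},\rho(\lambda_{i+1})\}.$$

Choose $\lambda_0>1$ so large that $\rho(\lambda)\le\lambda^{-\nu}$ for all $\lambda\ge\lambda_0$, and

$$\lambda_0^{-\nu}\le\min\{\varepsilon_*,(1+C_0)^{-6}\},\qquad \sum_i\lambda_i^{-1}\le\min\{1,\gamma/C_{k_0}\}.$$

By induction, $\rho(\lambda_i)\le\varepsilon_i\le\lambda_i^{-\nu}$ for all $i$.

Start from $f_0=q_0=0$, and obtain $(f_{i+1},q_{i+1})$ from $(f_i,q_i)$ by Lemma 4 with parameters $\varepsilon_i,\lambda_i$. Its hypotheses hold at step 0. Suppose they hold through step $i$. By Eq. (10),

$$\|f_{i+1}\|_{k_0}+\|q_{i+1}\|_{k_0}\le C_{k_0}\sum_{l\le i}\lambda_l^{-1}\le\gamma,$$

so $\|Df_{i+1}\|_0\le1/2$. Since $\sum_l\varepsilon_l^{1/2}\le1$ and $\lambda_l\le\lambda_i^{4/5}$ for $l<i$, we also have

$$1+\|f_i\|_k+\|q_i\|_k\le(1+C_k)\lambda_i^{4k/5}\qquad(k\ge0).$$

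Insert this in Eq. (11) and take the infimum over $N$:

$$\|F(Df_{i+1})-Dq_{i+1}\|_0\le C_0\varepsilon_i^{3/2}+\varepsilon_i^{-1/2}\rho(\lambda_i)^2\le(1+C_0)\varepsilon_i^{3/2}\le\varepsilon_i^{4/3}\le\varepsilon_{i+1}.$$

Thus the hypotheses hold at step $i+1$.

It remains to prove convergence. Write $\varepsilon_i=\lambda_i^{-\nu_i}$. Then $\nu_i\ge\nu$ and

$$\nu_{i+1}=\min\left\{\frac{16}{15}\nu_i,\ -\frac{\log\rho(\lambda_{i+1})}{\log\lambda_{i+1}}\right\}.$$

The second entry tends to $+\infty$, so $\nu_i\to\infty$. Hence $\sum_i\varepsilon_i^{1/2}\lambda_i^k<\infty$ for every $k$. By Eq. (10), $f_i$ and $q_i$ converge in $Y$, and their limits solve Eq. (8). ∎

We can now prove the main result.

**Theorem 1.** Let $\mu_0$ be an image such that $R\mu_0$ is smooth on $M$. Let $k\ge0$ and $\gamma>0$.

(a) For every $n\ge0$ there is $\mu\in\mu_0+Y$ with $\|\mu-\mu_0\|_k<\gamma$ and the following property. Let $\delta$ be any image that is piecewise polynomial of degree at most $n$. As $h$ ranges over the images of this class with $T_\mu h=T_\mu\delta$, the restriction $(h-\delta)|_{\Omega_a}$ ranges over exactly the polynomials of degree at most $n$.

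(b) For every real $p\in C^\infty(\mathbb R^2)$ there are $\mu\in\mu_0+Y$ with $\|\mu-\mu_0\|_k<\gamma$, and $u\in C_c^\infty(\Omega_A)$, such that $u=p$ in $\Omega_a$ and $T_\mu u=0$.

**Proof**: Let $m\ge1$ and a real $v_0\in C_c^\infty(\Omega_A)$ be given; we specify them below. By Lemma 2, choose $q_j\in Y$ with $Dq_j\to e^{R\mu_0}-R\Delta^mv_0$ in $X$. A convergent sequence is bounded in every $C^k$, so the functions

$$F_j(w)=e^{R\mu_0+w}-R\Delta^mv_0-Dq_j$$

form a regular family. Also $F_j(0)\to0$. For large $j$, Lemma 5 gives $f,q\in Y$ with $F_j(Df)=Dq$ and $\|\Delta^mf\|_k<\gamma$.

Put $\mu=\mu_0+\Delta^mf$ and $v=v_0+q_j+q$. Then $v=v_0$ in $\Omega_a$ and

$$\partial_s^{2m}Rv=e^{R\mu}\qquad\text{on }M. \tag{13}$$

Let $u=\partial_1^i\partial_2^lv$ with $i+l=2m-1$. Eqs. (1) and (13) give $\partial_sRu=\cos^i\alpha\,\sin^l\alpha\;e^{R\mu}$. Therefore

$$T_\mu(\partial_1^i\partial_2^lv)=0\qquad\text{whenever } i+l=2m-1. \tag{14}$$

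For (b), take $m=1$ and $v_0=\int_0^{x_1}p(t,x_2)\,dt$ in $\Omega_a$, and let $u=\partial_1v$.

For (a), list the monomials of degree at most $n$ as $x_1^{b_t}x_2^{c_t}$, $t=1,\dots,d$. Choose $m$ with $2m-1\ge(n+1)d$, and put $i_t=(n+1)t$ and $l_t=2m-1-i_t$. Take

$$v_0=\sum_{t=1}^dx_1^{i_t+b_t}x_2^{l_t+c_t}\qquad\text{in }\Omega_a.$$

The operator $\partial_1^{i_t}\partial_2^{l_t}$ annihilates the earlier terms, whose degree in $x_1$ is below $i_t$. It annihilates the later terms, whose degree in $x_2$ is below $l_t$. It maps the $t$-th term to a nonzero multiple of $x_1^{b_t}x_2^{c_t}$. By Eq. (14) and linearity, every polynomial of degree at most $n$ is the restriction to $\Omega_a$ of some $u\in C_c^\infty(\Omega_A)$ with $T_\mu u=0$. We then take $h=\delta+u$.

Conversely, if $h$ is in the class and $T_\mu h=T_\mu\delta$, then $h-\delta$ is smooth in $\Omega_a$ by Lemma 1. Its derivatives of order $n+1$ vanish on a dense set, so it is a polynomial of degree at most $n$. ∎

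**Corollary.** For every $\gamma>0$ there is a smooth absorber with $0\le\mu\le\gamma$, constant in the ROI, for which every piecewise constant image $\delta$ belongs to a family $\delta+tu$, $t\in\mathbb R$, with identical TIE data and $u=1$ in the ROI. All members of the family have the same TV over the ROI.

**Proof**: Take a smooth image $\mu_0$ with $0\le\mu_0\le\gamma/2$ and $\mu_0=\gamma/2$ on $\Omega_{a_2}$. Apply Theorem 1(b) with $p=1$ and $\|\mu-\mu_0\|_0<\gamma/2$. ∎

A positivity constraint does not help: if $\delta\ge0$ is bounded away from zero on the support of $u$, then $\delta+tu\ge0$ for small $|t|$. The known-subregion prior also fails, by Theorem 1(b) with $p$ vanishing on a subregion but not on the whole ROI.

Next suppose that the specimen is made of one material, so that $\delta/\mu$ is a known constant. Eq. (2) then gives the intensity at a short distance $z$ in the form [2]

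$$S(\mu)=(1-\tau\partial_s^2)\,e^{-R\mu},\qquad \tau=z\delta/\mu>0. \tag{15}$$

There is now only one unknown function. The linearization at $\mu=0$ is $u\mapsto-R(u-\tau\Delta u)$. By Theorem A, its restriction to $|s|<a$ is injective on piecewise polynomial images. The model itself is not.

**Theorem 2.** Let $\tau>0$, let $\mu_0$ be an image with $R\mu_0$ smooth on $M$, and let $p\in C_c^\infty(\Omega_A)$ be real. Fix $k\ge0$ and $\gamma>0$. For every sufficiently small $\kappa>0$ there are $f_1,f_2\in Y$ with $\|f_1\|_k,\|f_2\|_k<\gamma$ and

$$S(\mu_0+f_1)=S(\mu_0+\kappa p+f_2)\qquad\text{on }M.$$

In particular, there are two smooth nonnegative images with the same data that equal different constants in the ROI.

**Proof**: Take $m=1$ and put $y=\cosh(s/\sqrt\tau)\,e^{R\mu_0+w}$. By Lemma 2, choose $q_j\in Y$ with $Dq_j\to y|_{w=0}-Rp$ in $X$. Choose $\kappa_0>0$ with $\kappa_0y\le1/2$ on $M\times[-1,1]$. For $0<\kappa\le\kappa_0$ define

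$$F_{\kappa,j}(w)=-\kappa^{-1}\log(1-\kappa y)-Rp-Dq_j.$$

The first term is $y+O(\kappa)$ in every $C^k$, and its second derivative in $w$ is $y/(1-\kappa y)^2\ge y$. So the family is regular.

Fix $j$ large. For all small $\kappa$, Lemma 5 gives a solution of $F_{\kappa,j}(Df)=Dq$ with $\|\Delta f\|_k,\|\Delta q\|_k<\gamma/2$. Put

$$f_1=\Delta f,\qquad f_2=f_1+\kappa\Delta(q_j+q),\qquad \mu_1=\mu_0+f_1,\qquad \mu_2=\mu_0+\kappa p+f_2.$$

Then $\|f_2\|_k<\gamma$ for small $\kappa$. The equation just solved says that $R\mu_2-R\mu_1=-\log\left(1-\kappa\cosh(s/\sqrt\tau)\,e^{R\mu_1}\right)$. Equivalently,

$$e^{-R\mu_1}-e^{-R\mu_2}=\kappa\cosh(s/\sqrt\tau)\qquad\text{on }M. \tag{16}$$

The operator $1-\tau\partial_s^2$ annihilates the right side. For the last assertion, take $\mu_0=p$ smooth, nonnegative and equal to 1 on $\Omega_{a_2}$, and take $\gamma<1$. ∎

## 3. Absorbers That Preserve Uniqueness

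The next theorem marks two limits of the construction. The absorber in the Corollary cannot be rotationally symmetric, and the smoothness of $R\mu_0$ cannot simply be dropped from Theorem 1. Part (b) covers disk phantoms of the kind used in [9].

**Theorem 3.**

(a) Let $\mu$ be an image that depends only on $|x|$ and is constant in $\Omega_a$. Then $T_\mu$ is injective on piecewise polynomial images.

(b) Let $\mu$ be the sum of a smooth image and a finite sum $\sum_jd_j\mathbf 1_{B_j}$, where the $B_j$ are distinct disks compactly contained in $\Omega_A$, $d_1\ne0$, and $\overline{B_1}\subset\Omega_a$. Then every piecewise constant image $\delta$ is the unique minimizer of the TV over $\Omega_a$ among images $h$ with $T_\mu h=T_\mu\delta$.

**Proof**: Let $u=h-\delta$ be the difference of two images with the same data, and let $c$ be as in Eq. (3). It suffices to show that $u$ is a polynomial in $\Omega_a$ and that $c=0$. Then $R(\partial_1u)=0$ for $|s|<a$, so $\partial_1u=0$ by Theorem A, and $u=0$ by compact support.

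For a real smooth $\psi(\alpha)$, put $J(s)=\int_0^{2\pi}Ru(s,\alpha)\psi(\alpha)\,d\alpha$. If $u$ is a polynomial in $\Omega_r$, then for $|s|<r$

$$J(s)=P(s)\sqrt{r^2-s^2}+\int_{|x|>r}u(x)\,\frac{\sum_\pm\psi\big(\omega\pm\arccos(s/|x|)\big)}{\sqrt{|x|^2-s^2}}\,dx, \tag{17}$$

where $P$ is a real polynomial and $\omega$ is the polar angle of $x$. In particular, $J$ is smooth on $(-r,r)$.

(a) For $|s|<a$, the function $R\mu$ equals

$$G(s)=2\mu(0)\sqrt{a^2-s^2}+2\int_a^A\frac{\mu(r)\,r\,dr}{\sqrt{r^2-s^2}},$$

which is smooth. By Lemma 1, the piecewise polynomial $u$ is a polynomial in $\Omega_a$.

Take $\psi=\cos(j\alpha+\beta)$ and $r=a$ in Eq. (17). The numerator is then a real polynomial in $s/|x|$. Hence $J$ and $G$ continue analytically through the upper half-plane to a neighborhood of $(A,\infty)$. On that half-line all the square roots are purely imaginary, and so are $J$, $J'$ and $G$.

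By Eq. (3), $J'=c_\psi e^G$ with the real constant $c_\psi=\int c\psi\,d\alpha$. If $c_\psi\ne0$, then $G$ takes values in $i\pi(\frac12+\mathbb Z)$ on $(A,\infty)$, so it is a nonzero imaginary constant. This is impossible, because $G$ is real on $(-a,a)$. All Fourier coefficients of $c$ therefore vanish.

(b) The derivative of the projection of a disk has only inverse square root singularities. So Lemma 1 gives $u\in W^{1,3/2}_{\rm loc}(\Omega_a)$. The gradient measure of $\delta$ in $\Omega_a$ is carried by a null set. Hence

$$\mathrm{TV}(h)=\mathrm{TV}(\delta)+\int_{\Omega_a}|\nabla u|\,dx.$$

If $\mathrm{TV}(h)\le\mathrm{TV}(\delta)$, then $u$ is constant in $\Omega_a$.

Move the origin to the center of $B_1$, and let $r_1$ be its radius. Eqs. (3) and (17) hold in the new coordinates for $|s|<r$, with some $r>r_1$. Only finitely many lines $(r_1,\alpha)$ are tangent to another circle $\partial B_j$. Let $\psi$ vanish near the corresponding angles. For $\alpha\in\operatorname{supp}\psi$ and $s$ near $r_1$, we have $R\mu=2d_1(r_1^2-s^2)_+^{1/2}+Q(s,\alpha)$ with $Q$ smooth. Thus

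$$J'(s)=\exp\left(2d_1(r_1^2-s^2)_+^{1/2}\right)\int c(\alpha)\psi(\alpha)e^{Q(s,\alpha)}\,d\alpha.$$

Both $J'$ and the integral are smooth at $s=r_1$, while the exponential factor is not. So the integral vanishes at $r_1$. This holds for all such $\psi$, and $c$ is continuous, so $c=0$. ∎

## 4. Discussions and Conclusion

The uniqueness theorems for differentiated projections [9,10] apply to TIE data when the absorption is zero. We have shown that they do not extend to any $C^k$ neighborhood of zero absorption, even if the absorber is known and is constant in the ROI. For each degree $n$, the worst ambiguity among absorbers with smooth truncated projections is exactly an additive polynomial of degree at most $n$. The single-material assumption does not restore uniqueness.

The cause is the curvature of the exponential. Fine structure outside the ROI produces fast oscillations in the projections. The exponential turns their mean square into a slowly varying signal, which can imitate a change inside the ROI. The effect is not confined to phase contrast. Replacing $\cosh(s/\sqrt\tau)$ by 1 in the proof of Theorem 2 gives two images, equal to different constants in the ROI, whose transmitted intensities differ by a constant. So a single unknown additive intensity offset can defeat the piecewise constant prior in attenuation interior tomography.

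These results concern exact uniqueness in the models (2) and (15). The absorbers are specially constructed, and we do not claim that they are typical. We do not estimate the size of $u$ outside the ROI in Theorem 1, or of the admissible $\kappa$ in Theorem 2. The theorems therefore do not quantify reconstruction errors at a given noise level.

Eq. (3) also identifies a remedy, since one number is missing in each view. If the flux $e^{-R\mu}\partial_sR\delta$ is measured at one detector position, for example at the edge of a hard aperture [20], then the TIE data yield $\partial_sR\delta$, and the uniqueness theorem of [9] applies again.
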